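# Regular lifts of singularly perturbed linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether auxiliary variables can turn a singularly perturbed linear program into a regularly perturbed one. Suppose that the constraints involve $n$ variables and are analytic in one parameter, and that for small positive values of the parameter they have full row rank, are feasible, and have uniformly bounded vertices. Let $\sigma$ be the highest order of a pole of an inverse basis matrix, with the right hand side counted as a column. We show that the feasible region is exactly a linear image of a system in $n(2\sigma+1)$ variables in which no inverse basis matrix has a pole. No Slater or non-degeneracy condition is needed, and linearly perturbed constraints remain linearly perturbed. For every $\sigma$, the number of variables is optimal in the worst case to within a factor of two. If the new matrix must not depend on the parameter at all, exponentially many variables can be necessary already for $\sigma=1$.

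**Key words.** singular perturbations, extended formulations, pole order, circuit imbalance

**AMS subject classifications.** 90C05, 90C31, 52B40

## 1 Introduction

Consider the family of linear programs

$$\min_x\{c(\varepsilon)x\} \tag{1}$$

subject to

$$A(\varepsilon)x=b(\varepsilon),\quad x\ge 0, \tag{2}$$

where $A(\varepsilon)$ is an $m\times n$ matrix and all data are real analytic at $\varepsilon=0$. Throughout, $A(\varepsilon)$ has rank $m$ for small $\varepsilon>0$, and $M_\varepsilon$ denotes the feasible region.

Filar, Altman and Avrachenkov [8] developed a simplex method on Laurent series that finds an *a-optimal* basis, that is, a basis optimal for all small $\varepsilon>0$. For linear perturbations their basis update costs $O(\bar s m^2)$ operations, where $\bar s$ is the highest order of a pole at zero of an inverse basis matrix $A_B^{-1}(\varepsilon)$. We use their classification of perturbations, together with a variant that includes the right hand side.

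**Definition 1** *The system (2) is* regular *if $\bar s=0$. Otherwise it is* weakly singular *if $A(0)$ has rank $m$, and* strongly singular *if it does not. The* pole order *of (2) is the highest order of a pole of the inverse of a nonsingular $m\times m$ submatrix of $[A(\varepsilon)\ \ b(\varepsilon)]$. The system is* fully regular *if its pole order is zero.*

By Cramer's rule, polynomial data of degree $p$ have pole order at most $mp$.

It is observed in [8] that the artificial variables of phase 1 make a strongly singular program weakly singular. This paper is about the remaining step: can auxiliary variables make it regular? The obvious devices fail.

**Example 1** Let

$$A(\varepsilon)=\begin{bmatrix}1&0&1&1\\0&1&1&1+\varepsilon\end{bmatrix},$$

and let $\Delta_{ij}$ be the minor on columns $i,j$. The ratio $\Delta_{12}\Delta_{34}/(\Delta_{13}\Delta_{24})=-\varepsilon$ is unchanged by row operations, by rescaling variables and by appending columns, even if these operations depend on $\varepsilon$. For a regular matrix this ratio would have a nonzero limit.

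We therefore allow the original variables to be linear combinations of the new ones.

**Definition 2** *A* lift *of (2) of* size $N$ *consists of a system*

$$\tilde M_\varepsilon=\{z\in\mathbb R^N \mid \tilde A(\varepsilon)z=\tilde b(\varepsilon),\ z\ge0\} \tag{3}$$

*of the same kind as (2), and of matrices $\Pi(\varepsilon)$ such that $\Pi(\varepsilon)\tilde M_\varepsilon=M_\varepsilon$ for all small $\varepsilon>0$. The lift is regular, or fully regular, if (3) is.*

A lift serves all objectives at once, since one can minimize $c(\varepsilon)\Pi(\varepsilon)z$ over (3). We prove three results.

* A feasible system of pole order $\sigma$ whose vertices stay bounded has a fully regular lift of size $n(2\sigma+1)$ (Theorem 1). Without the boundedness, $n(4\sigma+1)$ variables suffice (Section 5).
* For every $\sigma\ge1$ and $\theta>0$, some linear perturbation of pole order at most $\sigma$ has no regular lift of size below $(1-\theta)n(\sigma+1)$ (Theorem 2).
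* Some linear perturbations have fully regular lifts of size $3n$, although all their lifts with a constant matrix $\tilde A$ have exponential size (Theorem 3).

Earlier work either computes with the poles or passes to the limit. Jeroslow [10] works over the field of rational functions, while Lamond [11], Huang [9] and the authors of [8] work with Laurent coefficients. Pervozvanskii and Gaitsgori [13] replace a strongly singular program by an unperturbed limiting program.

The closest work is the constraint augmentation of Avrachenkov, Burachik, Filar and Gaitsgory [2], continued in [3]. There, further Taylor coefficients of the solution become variables, and a limiting program is obtained under an extended Slater condition. These results describe the limit as $\varepsilon\to0$. A regular lift reproduces $M_\varepsilon$ exactly for small positive $\varepsilon$, and it removes the poles of all bases simultaneously.

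Regularity is also a statement about conditioning, because a regular matrix has bounded circuit imbalance as $\varepsilon\to0$. This measure controls the algorithms whose running time depends only on the constraint matrix (see [7]). Dadush, Huiberts, Natura and Végh [6] showed how far it can be reduced by rescaling. Bondar and Vavasis [5] proved that it is exponential for one particular lift, the Ben-Tal–Nemirovski approximation of the disk. Our lower bound applies to all lifts of the systems that we construct.

The construction starts from the block Toeplitz equations for Taylor coefficients, familiar from [2, 4, 13]. It also uses the device of placing points in general position on prescribed subspaces, due to Rado [14] and Lovász [12]. The new ingredients are an exact closure of the equations at order $2\sigma$, and sign constraints that are triangular in the first $\sigma$ coefficients and generic afterwards.

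## 2 Series, circuits and truncation

Fix an integer $\sigma$ that is at least the pole order of (2), and put $K=2\sigma$. We write $t$ for the variable of a series and keep $\varepsilon$ for a real number. Let $\mathcal O$ be the ring of convergent real power series in $t$, and let $\mathbb F$ be its field of fractions. For $f=\sum_k f^{(k)}t^k\in\mathbb F$, the *order* $\operatorname{ord}f$ is the least $k$ with $f^{(k)}\neq0$, and $\operatorname{ord}0=\infty$.

A *circuit* of a matrix is a nonzero kernel vector with minimal support. The *circuit imbalance* $\kappa(D)$ of a real matrix $D$ is the largest ratio of the absolute values of two nonzero entries of a circuit. We use two standard facts [7, Lemma 2.1 and Proposition 3.1].

* Every kernel vector is a *conformal* sum of circuits: each nonzero entry of a summand has the sign of the corresponding entry of the sum.
* If $D$ has full row rank, then $\kappa(D)$ is the largest absolute value of an entry of $D_B^{-1}D$, over all bases $B$.

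Let $\mathcal P$ be the space of real polynomials in $t$ of degree at most $K$. For $f\in\mathcal O$ and small $|\varepsilon|$, define

$$R_\varepsilon f=\sum_{k<K}f^{(k)}t^k+t^K\sum_{k\ge K}f^{(k)}\varepsilon^{k-K}\ \in\mathcal P. \tag{4}$$

This is the remainder of $f$ on division by

$$\omega_\varepsilon(t)=t^K(t-\varepsilon).$$

It depends analytically on $\varepsilon$, and $(R_\varepsilon f)(\varepsilon)=f(\varepsilon)$. We apply $R_\varepsilon$ to vectors entry by entry.

Our arguments involve finitely many fixed series. Take a disc about the origin in which they all converge, and in which the nonzero ones vanish at most at the origin. Let $\mathcal H$ be the ring of real power series convergent in this disc. For every real $\varepsilon$ in the disc, including zero, $R_\varepsilon$ identifies $\mathcal H/(\omega_\varepsilon)$ with $\mathcal P$.

## 3 The regular lift

We work under one assumption, whose second half is removed in Section 5.

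**Assumption 1** *The region $M_\varepsilon$ is nonempty for small $\varepsilon>0$, and its vertices stay bounded as $\varepsilon\downarrow0$.*

The second half holds, for instance, when $M_0$ is nonempty and bounded [8, Lemma 2].

For small $\varepsilon>0$ the signs of the maximal minors of $[A(\varepsilon)\ \ {-b(\varepsilon)}]$ do not depend on $\varepsilon$. The circuits of this matrix are then the values of its circuits over $\mathbb F$. Consequently the cone

$$\{(x,\lambda)\ge0\mid A(\varepsilon)x=\lambda b(\varepsilon)\}$$

is generated by the values of finitely many circuits $(x(t),\lambda(t))$ whose nonzero entries have positive leading coefficients.

If $\lambda\ne0$, we normalize to $\lambda=1$ and obtain a vertex, which has no pole by Assumption 1. If $\lambda=0$, we normalize an entry of least order to 1 and obtain an extreme ray. We call these normalized circuits the *generators*. Let $\mathcal F$ be the set of their nonzero entries. By Lemma 1 of the Appendix,

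$$0\le\operatorname{ord}f\le\sigma\quad\text{and}\quad f^{(\operatorname{ord}f)}>0\qquad\text{for all } f\in\mathcal F. \tag{5}$$

**The construction:**

**Step 1 (equations):** Replace each variable $x_j$ by a polynomial $u_j\in\mathcal P$, whose value $u_j(\varepsilon)$ will be $x_j$. Impose the equations

$$R_\varepsilon(Au-b)=0. \tag{6}$$

For a linear perturbation and $\sigma\ge1$, they read

$$\begin{aligned}
A^{(0)}u^{(0)}&=b^{(0)},\\
A^{(0)}u^{(k)}+A^{(1)}u^{(k-1)}&=b^{(k)},\qquad 1\le k<K,\\
(A^{(0)}+\varepsilon A^{(1)})u^{(K)}+A^{(1)}u^{(K-1)}&=0 .
\end{aligned}$$

**Remark 1** *The coefficients $u^{(k)}_j$ cannot themselves serve as the nonnegative variables. The later Taylor coefficients of a vertex may be negative. Moreover, the last block contains the singular matrix $A(\varepsilon)$. Steps 2 and 3 address these two difficulties.*

**Step 2 (sign constraints):** For $0\le l<\sigma$, let $E_l$ be the space of linear functionals of $f\in\mathcal P$ that depend only on $f^{(0)},\dots,f^{(l)}$. For $\sigma\le l\le K$, let $E_l$ be the whole dual space $\mathcal P^*$.

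**Definition 3** *A* frame *is a basis $(g_0,\dots,g_K)$ of $\mathcal P^*$ with $g_l\in E_l$. Let $\beta_0,\dots,\beta_K\in\mathcal P$ be its dual basis. The frame is* adapted *if, for all small $\varepsilon>0$,*

$$\beta_l(\varepsilon)>0\quad\text{and}\quad g_l(R_\varepsilon f)\ge0\qquad\text{for all } l \text{ and all } f\in\mathcal F. \tag{7}$$

By Lemma 3, some nonempty open set $\Omega\subset E_0\times\dots\times E_K$ consists of adapted frames. For each $j$ we shall choose a frame $(g_{j0},\dots,g_{jK})\in\Omega$, with dual basis $(\beta_{jl})$. The new variables and the projection $\Pi(\varepsilon)$ are

$$z_{jl}=g_{jl}(u_j),\qquad x_j=u_j(\varepsilon)=\sum_{l=0}^K\beta_{jl}(\varepsilon)z_{jl}. \tag{8}$$

**Step 3 (general position):** Put

$$L_\varepsilon=\{(u,\lambda)\in\mathcal P^n\times\mathbb R\mid R_\varepsilon(Au-\lambda b)=0\}.$$

Let $I$ consist of the pairs $(j,l)$ and one more index $*$. Attach to $(j,l)$ the functional $g_{jl}(u_j)$ and the space $E_{jl}$ of all functionals $g(u_j)$ with $g\in E_l$. Attach to $*$ the functional $\lambda$ and the space $E_*$ of its multiples. Call $S\subset I$ *admissible* if $|S|=\dim L_0$ and

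$$\dim\Big(\sum_{s\in T}E_s\Big)\Big|_{L_0}\ge|T|\qquad\text{for all }T\subset S, \tag{9}$$

where the bar denotes restriction.

By Rado's theorem (Lemma 4), the functionals indexed by an admissible $S$ can be chosen independent on $L_0$. Their determinant $\Delta_S$, in a fixed basis of $L_0$, is therefore a nonzero polynomial in the coefficients of the $g_{jl}$. Choose a point of the open set $\Omega^n$ at which none of these finitely many polynomials vanishes.

**Step 4 (redundant rows):** Write (6) in the variables $z$ as $\hat A(\varepsilon)z=\hat b(\varepsilon)$. Keep the equations that correspond to a maximal independent set of rows of $\hat A(0)$. They form the system $\tilde A(\varepsilon)z=\tilde b(\varepsilon)$.

**Theorem 1** *Let (2) have pole order at most $\sigma$ and satisfy Assumption 1. Then Steps 1–4 produce a fully regular lift of size $n(2\sigma+1)$. The matrix $\Pi(\varepsilon)$ is polynomial of degree at most $2\sigma$. If $A$ and $b$ are polynomial of degree at most $p$, so are $\tilde A$ and $\tilde b$.*

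PROOF: The size and the degrees are read off from (4), (6) and (8).

We first identify the image for small $\varepsilon>0$. Let $z\ge0$ satisfy (6). Evaluating (6) at $t=\varepsilon$ gives $A(\varepsilon)x=b(\varepsilon)$, and (7), (8) give $x\ge0$.

Conversely, let $(x(t),\lambda)$ be a generator and put $u=R_\varepsilon x$. Since $Ax=\lambda b$ and $u\equiv x$ modulo $\omega_\varepsilon$, we have $(u,\lambda)\in L_\varepsilon$. The corresponding $z$ is nonnegative by (7), and its image is $u(\varepsilon)=x(\varepsilon)$. Thus every vertex of $M_\varepsilon$ is the image of a feasible point, and every extreme ray is the image of a recession direction. The nonnegative solutions of (6) therefore project onto $M_\varepsilon$.

Next we check that Step 4 loses nothing. By Lemma 2 with $w=0$, the rank of $\hat A(\varepsilon)$ is constant near zero, and (6) is solvable for all small $|\varepsilon|$. Hence $[\hat A(\varepsilon)\ \ \hat b(\varepsilon)]$ has the same constant rank. The retained rows are independent near zero, so they span its row space. It follows that $\tilde A(\varepsilon)$ has full row rank and that, in the coordinates $(z,\lambda)$,

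$$L_\varepsilon=\ker[\tilde A(\varepsilon)\ \ {-\tilde b(\varepsilon)}]$$

for all small $|\varepsilon|$, including zero. In particular, we have a lift.

It remains to prove full regularity. For $w\in\{0,1,\dots,\sigma,\infty\}^n$, put

$$\mathcal P(w)=\{u\in\mathcal P^n\mid\operatorname{ord}u_j\ge w_j\text{ for all }j\}.$$

For any $T\subset I$, the common kernel of the spaces $E_s$, $s\in T$, is $\mathcal P(w)\times\{0\}$ if $*\in T$, and $\mathcal P(w)\times\mathbb R$ otherwise. Here $w_j=0$ if $T$ contains no pair $(j,l)$. If it does, and $l$ is the largest such index, then $w_j=l+1$ for $l<\sigma$ and $w_j=\infty$ for $l\ge\sigma$.

By Lemma 2, the dimension of $L_\varepsilon$ and the dimension of its intersection with this kernel do not depend on $\varepsilon$. Their difference is the dimension of the restriction of $\sum_{s\in T}E_s$ to $L_\varepsilon$. So the left side of (9) is unchanged when $L_0$ is replaced by $L_\varepsilon$.

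Now take a maximal square submatrix of $[\tilde A\ \ {-\tilde b}]$, and let $S\subset I$ index the columns outside it. The submatrix is nonsingular at $\varepsilon$ exactly when the functionals indexed by $S$ are independent on $L_\varepsilon$. Suppose that this happens for some small $\varepsilon$. Then (9) holds on $L_\varepsilon$, and hence on $L_0$, so $S$ is admissible. By Step 3 we have $\Delta_S\ne0$, so the submatrix is nonsingular at zero. Its inverse therefore has no pole.

□

The theorem has the following consequence for the simplex method.

**Corollary 1** *Under the hypotheses of Theorem 1, the lifted system has the same feasible bases for all small $|\varepsilon|$. For a given feasible basis and entering column, the ratio test permits the same exiting columns at $\varepsilon$ as at zero. If (1), (2) has an optimal solution for small $\varepsilon>0$, then the lifted program has an a-optimal basis $B$, and*

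$$x(\varepsilon)=\Pi_B(\varepsilon)\tilde A_B^{-1}(\varepsilon)\tilde b(\varepsilon)$$

*is optimal for (1), (2). All three factors are analytic at zero.*

PROOF: Each maximal minor of $[\tilde A\ \ \tilde b]$ vanishes identically or has constant nonzero sign near zero. These signs determine the feasible bases and the signs of all pivot elements. The ratio test permits exactly the positive pivots that lead to a feasible basis, which proves the first two claims.

Some basis is primal and dual feasible along a sequence $\varepsilon\downarrow0$. Its reduced costs are analytic, so it is optimal for all small $\varepsilon>0$. Since $\Pi(\varepsilon)$ maps $\tilde M_\varepsilon$ onto $M_\varepsilon$, it maps an optimal solution to an optimal solution.

□

**Remark 2** *On the lift, series are needed only for pricing, and they are Taylor series. The lift is larger than (2) and may be degenerate, so we do not claim a faster simplex method.*

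The construction refers to all generators and all admissible sets. Neither has to be enumerated.

**Proposition 1** *Let $A$ and $b$ be integer polynomials of degree at most $p$, given by their full lists of coefficients, and let Assumption 1 hold. Given a bound $\sigma\le mp$ on the pole order, a randomized polynomial time algorithm computes a lift of size $N=n(2\sigma+1)$ that is fully regular with probability at least $1/2$.*

PROOF: Write poly for polynomial bounds that depend only on the input length. Up to sign, each $f\in\mathcal F$ is a quotient of two maximal minors of $[A\ \ b]$, so its first $K+1$ coefficients are rationals of size poly. Hence one value $\delta=2^{-\mathrm{poly}}$ in (14) of the Appendix works for all $f\in\mathcal F$.

In the proof of Lemma 3, a nearby frame is adapted as long as a determinant, certain cofactors and certain linear forms keep their signs. At (14) each of these is a nonzero rational of size poly. Within unit distance of (14), its gradient has norm at most $2^{\mathrm{poly}}$. So we may take for $\Omega$ a box of radius $2^{-\mathrm{poly}}$ about (14).

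The product of the $\Delta_S$ has degree at most $N2^{N+1}$. Choose every free coefficient of every frame independently from $N2^{N+2}$ equally spaced values in the box. By the Schwartz–Zippel bound [15], the product is nonzero with probability at least $1/2$. Step 4 is Gaussian elimination.

□

## 4 Lower bounds

We now show that the factor $2\sigma+1$ is nearly the best possible. Fix integers $q,r\ge2$. Let $a_1,\dots,a_h$ be positive integers with sum $s$, such that each of $0,1,\dots,s$ is the sum of some of them. Consider the following system in nonnegative variables, where $i=1,\dots,r$:

$$\begin{aligned}
y+y'&=1,\\
v_{i1}+v'_{i1}&=y,\\
v_{i,j+1}+v'_{i,j+1}&=v_{ij}+\varepsilon^{a_j}v'_{ij},\qquad 1\le j<h,\\
\xi_{i1}+\dots+\xi_{iq}&=v_{ih}+\varepsilon^{a_h}v'_{ih}.
\end{aligned} \tag{10}$$

The amount $y$ is sent along each of $r$ chains. Every stage offers a lossless arc and a lossy one, and every chain ends in $q$ outlets. Here $m=r(h+1)+1$ and $n=r(2h+q)+2$. For $0\le\varepsilon\le1$ the feasible region is nonempty and lies in the unit cube. By Lemma 5, the pole order is at most $s$.

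The next bound concerns a single value of $\varepsilon$. Its proof combines the nonnegative factorization of Yannakakis [16] with the tropical principle that a sum of nonnegative terms has the magnitude of its largest term (see, for example, [1]).

**Proposition 2** *Let $0<\varepsilon<1$, and suppose that the feasible region of (10) is the image of $Q=\{z\in\mathbb R^N\mid Dz=d,\ z\ge0\}$ under a linear map $\Pi$. Then*

$$N\ge qr\Big(\frac{s+1}{\mu}\Big)^{1-1/r},\qquad\text{where}\quad \mu=1+\Big\lfloor\frac{2\log(N\kappa(D))}{\log(1/\varepsilon)}\Big\rfloor. \tag{11}$$

PROOF: Write $\kappa=\kappa(D)$. Let $x^*$ be the feasible point with $y'=1$ and all other variables zero, and choose $z^*\in Q$ with $\Pi z^*=x^*$. Each function $z\mapsto\xi_{i\nu}(\Pi z)$ attains its minimum over $Q$ at $z^*$. By duality there is a vector $\alpha^{i\nu}\ge0$ of reduced costs that vanishes on the support of $z^*$ and satisfies

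$$\xi_{i\nu}(\Pi\psi)=\sum_{l=1}^N\alpha^{i\nu}_l\psi_l\qquad\text{for all }\psi\in\ker D. \tag{12}$$

We first select one outlet in each chain. Let $T_l=\{(i,\nu)\mid\alpha_l^{i\nu}>0\}$. For outlets $\nu_1,\dots,\nu_r$, let $Z_i$ be the set of indices $l$ with

$$(i,\nu_i)\in T_l\subset\{(1,\nu_1),\dots,(r,\nu_r)\}.$$

If the outlets are independent and uniformly distributed, the expectation of $\sum_i|Z_i|$ is at most $\sum_l|T_l|q^{-|T_l|}\le N/q$. Fix outlets for which $\sum_i|Z_i|\le N/q$.

Now let $k_1=0$ and $k_2,\dots,k_r\in\{0,\dots,s\}$. Put $y=1$, and use one arc at each stage of chain $i$ in such a way that $\varepsilon^{k_i}$ arrives at outlet $\nu_i$. This gives a feasible point $x$. The segment $[x^*,x]$ is a face of the feasible region, defined by the vanishing of the unused arcs and outlets.

Choose $z\in Q$ with $\Pi z=x$, and write $z-z^*$ as a conformal sum of circuits $\psi$. Each point $z^*+\psi$ belongs to $Q$. The average of their images lies on $[x^*,x]$ and differs from $x^*$. Since the segment is a face, all the images lie on it, and one of them differs from $x^*$.

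After rescaling, we obtain a circuit $\psi$ with $\Pi\psi=\tau(x-x^*)$ for some $\tau>0$. Its nonzero entries have absolute values in $[1,\kappa]$, and $\psi_l\ge0$ whenever $z_l^*=0$.

For this $\psi$ all terms in (12) are nonnegative. The sum is $\tau\varepsilon^{k_i}$ for the outlet $(i,\nu_i)$, and it is zero for every outlet that was not selected. So every $l$ that contributes a positive term for $(i,\nu_i)$ lies in $Z_i$. Let $l_i$ be such an index with the largest coefficient $\alpha_i=\alpha^{i\nu_i}_{l_i}$. Then

$$\alpha_i\le\tau\varepsilon^{k_i}\le N\kappa\,\alpha_i,\qquad i=1,\dots,r.$$

Comparing with the case $i=1$ gives

$$\frac{\alpha_i}{N\kappa\,\alpha_1}\le\varepsilon^{k_i}\le\frac{N\kappa\,\alpha_i}{\alpha_1}.$$

Thus the tuple $(l_1,\dots,l_r)$ leaves at most $\mu$ possibilities for each of $k_2,\dots,k_r$. By the inequality of arithmetic and geometric means,

$$(s+1)^{r-1}\le\mu^{r-1}\prod_{i=1}^r|Z_i|\le\mu^{r-1}\Big(\frac N{qr}\Big)^r,$$

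which is (11).

□

**Theorem 2** *There are systems satisfying Assumption 1, with all polynomial coefficients in $\{0,\pm1\}$, that have the following properties.*

*(i) For any $\sigma\ge1$ and $\theta>0$: the perturbation is linear, its pole order is at most $\sigma$, and every regular lift has size at least $(1-\theta)n(\sigma+1)$. More generally, a lift whose inverse basis matrices have poles of order at most $\tilde s$ has size at least $(1-\theta)n(\sigma+1)/(2\tilde s+1)$.*

*(ii) For infinitely many $m$: the perturbation is linear, $n\le3m$, and every regular lift has size at least $(m-1)^2/(2\log_2m)$.*

*(iii) For infinitely many $n$: the perturbation is polynomial, of degree exponential in $n$, and every regular lift has size at least $2^{n/8}$.*

PROOF: Consider a lift of (10) whose inverse basis matrices have poles of order at most $\tilde s$. Then $\kappa(\tilde A(\varepsilon))=O(\varepsilon^{-\tilde s})$, so (11) holds with $\mu\le2\tilde s+1$ for small $\varepsilon$. For a regular lift, $\mu=1$.

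For (i), take $h=\sigma$ and all $a_j=1$. Then (11) gives

$$N\ge qr\,(\sigma+1)^{-1/r}\,\frac{\sigma+1}{2\tilde s+1}.$$

Both $qr/n$ and $(\sigma+1)^{-1/r}$ tend to 1 as $q,r\to\infty$.

For (ii), take all $a_j=1$ and $q=h+1=2^r$. Then $m=r2^r+1$, $n\le3m$, and $N\ge r2^{2r-1}=(m-1)^2/(2r)$, where $r\le\log_2m$.

For (iii), take $a_j=2^{j-1}$ and $q=r=2$. Then $n=4h+6$ and $N\ge4\cdot2^{h/2}$.

□

Theorem 1 gives size at most $n(2m+1)$ for every linear perturbation satisfying Assumption 1. Part (ii) shows that this quadratic growth is necessary up to a logarithm.

One might hope to go further and move the whole perturbation into $\tilde b$ and $\Pi$. This can be exponentially more expensive.

**Theorem 3** *The linearly perturbed system in $n=2h+1$ nonnegative variables*

$$v_j+v_j'=y\quad(1\le j\le h),\qquad y+\varepsilon\sum_{j=1}^h2^{j-1}v_j=1 \tag{13}$$

*has a fully regular lift of size $3n$. Every lift whose matrix $\tilde A$ does not depend on $\varepsilon$ has size at least $2^{h/2}$.*

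PROOF: The parameter occurs in one row only, so all minors have degree at most one and the pole order is at most one. The feasible region is nonempty and lies in the unit cube. Theorem 1 gives the first claim.

The region is a section of the cone over a cube. At its vertices, $y$ takes the values $1/(1+k\varepsilon)$ for $0\le k<2^h$. In a lift, the preimage of a vertex is a nonempty face, so it contains a basic feasible solution. There is an infinite set $\mathcal E$ of values of $\varepsilon$ on which the basis $B_k$ of this solution can be kept fixed, for all $k$ simultaneously.

If $\tilde A$ is constant, so is each $\tilde A_{B_k}^{-1}$. On $\mathcal E$, every function $1/(1+k\varepsilon)$ is then a linear combination, with constant coefficients, of the functions $\Pi_{yl}(\varepsilon)\tilde b_i(\varepsilon)$. There are at most $N^2$ of the latter. The former are $2^h$ linearly independent rational functions, and they remain independent on any infinite set. Hence $N^2\ge2^h$.

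□

## 5 Generalizations

The boundedness in Assumption 1 can be dropped. If the pole order is $\sigma$, every basic solution has a pole of order at most $\sigma$. Replacing $b$ by $\varepsilon^\sigma b$ multiplies the feasible region by $\varepsilon^\sigma$ and removes these poles, while the pole order becomes at most $2\sigma$. Apply Theorem 1 and multiply $\Pi$ by $\varepsilon^{-\sigma}$. Thus every system (2) that is feasible for small $\varepsilon>0$ has a fully regular lift of size $n(4\sigma+1)$.

There is no polynomial bound when the number of parameters is unrestricted, even for linear perturbations. In (10), take $q=r=2$ and replace $\varepsilon^{a_j}$ by independent parameters $\varepsilon_j$. Consider a lift, valid for small positive parameters, whose data and inverse basis matrices are analytic at the origin. Along the curve $\varepsilon_j=\varepsilon^{2^{j-1}}$ it becomes a regular lift of the system in Theorem 2(iii). Its size is therefore at least $2^{n/8}$.

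We leave two questions open. The first is the exact worst-case factor, which lies between $\sigma+1$ and $2\sigma+1$. The second is whether a regular lift can always have size polynomial in $n$ and $\bar s$ alone, without reference to the right hand side.

## Appendix

This appendix contains the lemmas used above. Lemmas 1–3 keep the notation of Sections 2 and 3.

**Lemma 1** *Let $f\in\mathcal O^m$ be a linear combination over $\mathbb F$ of independent columns of $[A\ \ b]$. Then all coefficients of the combination have order at least $-\sigma$. In particular, the orders of two nonzero entries of a circuit of $[A\ \ {-b}]$ differ by at most $\sigma$.*

PROOF: Complete the given columns to a nonsingular $m\times m$ submatrix, and apply its inverse to $f$. For the second claim, take for $f$ any one column in the support of the circuit. The other columns of the support are independent.

□

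The next lemma explains the choice $K=2\sigma$.

**Lemma 2** *Let $w\in\{0,1,\dots,\sigma,\infty\}^n$. For all small $|\varepsilon|$, including $\varepsilon=0$, the following do not depend on $\varepsilon$:*

*(i) the rank of the map $u\mapsto R_\varepsilon(Au)$ on $\mathcal P(w)$;*

*(ii) whether $R_\varepsilon b$ lies in its image.*

*Consequently the intersections of $L_\varepsilon$ with $\mathcal P(w)\times\{0\}$ and with $\mathcal P(w)\times\mathbb R$ have constant dimensions.*

PROOF: Let $J=\{j\mid w_j<\infty\}$ and $C=A_J\operatorname{diag}(t^{w_j})_{j\in J}$. For $d\le K$ the monomial $t^d$ divides $\omega_\varepsilon$. Its multiples in $\mathcal H/(\omega_\varepsilon)$ therefore correspond to the polynomials in $\mathcal P$ of order at least $d$, a space of dimension $K+1-d$. In particular, the image in (i) is the image of $C$ acting modulo $\omega_\varepsilon$.

Since $\mathcal O$ is a discrete valuation ring, $C$ has a Smith form

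$$C=U\begin{bmatrix}\operatorname{diag}(t^{d_1},\dots,t^{d_\rho})&0\\0&0\end{bmatrix}V,$$

with $U$ and $V$ invertible over $\mathcal O$. We include the entries of $U^{\pm1}$, $V^{\pm1}$ and $b'=U^{-1}b$, for every $w$, among the fixed series of Section 2. Then $U$ and $V$ are invertible modulo $\omega_\varepsilon$.

The columns $U_1,\dots,U_\rho$ span the same space over $\mathbb F$ as the columns of $A_J$. By Lemma 1, $t^\sigma U_i\in A_J\mathcal O^J$ for $i\le\rho$. Since $w_j\le\sigma$ on $J$, it follows that $t^{2\sigma}U_i\in C\mathcal O^J$. Hence $d_i\le2\sigma=K$, and the rank in (i) equals $\sum_{i\le\rho}(K+1-d_i)$ for every small $|\varepsilon|$.

The vector $R_\varepsilon b$ lies in the image exactly when

$$t^{d_i}\text{ divides }b_i'\ \text{ for } i\le\rho,\qquad\text{and}\qquad\omega_\varepsilon\text{ divides }b_i'\ \text{ for } i>\rho.$$

The first condition does not involve $\varepsilon$. If $b_i'=0$ for all $i>\rho$, the second always holds.

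Otherwise $b$ lies outside the span of $A_J$ over $\mathbb F$. We claim that $\operatorname{ord}b_i'\le\sigma$ for some $i>\rho$. If not, the vector

$$t^{-\sigma-1}\sum_{i>\rho}b_i'U_i=t^{-\sigma-1}\Big(b-\sum_{i\le\rho}b_i'U_i\Big)$$

belongs to $\mathcal O^m$. It is a combination of $b$ and of independent columns of $A_J$ in which $b$ has coefficient $t^{-\sigma-1}$. This contradicts Lemma 1.

An entry $b_i'$ of order at most $\sigma$ has at most $K$ zeros in the disc, counted with multiplicity, whereas $\omega_\varepsilon$ has $K+1$. So in this case the second condition never holds, which proves (ii).

Finally, the first intersection is the kernel of the map in (i). The dimension of the second is larger by one if $R_\varepsilon b$ lies in the image, and is the same otherwise.

□

**Lemma 3** *If the finite set $\mathcal F$ satisfies (5), the adapted frames contain a nonempty open subset of $E_0\times\dots\times E_K$.*

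PROOF: In any frame, $g_0,\dots,g_{\sigma-1}$ form a nonsingular triangular system in the first $\sigma$ coefficients. Hence $\operatorname{ord}\beta_l\ge\min\{l,\sigma\}$. Also, if $f\in\mathcal F$ and $l<\operatorname{ord}f$, then $l<\sigma$ and $g_l(R_\varepsilon f)=0$ for all $\varepsilon$. A frame is therefore adapted if

(a) the coefficient of $t^{\min\{l,\sigma\}}$ in $\beta_l$ is positive for every $l$;

(b) $g_l(R_0f)>0$ for all $f\in\mathcal F$ and $l\ge\operatorname{ord}f$.

These conditions, and the condition of being a basis, are open in $E_0\times\dots\times E_K$. It suffices to exhibit one frame that satisfies them. For $\delta>0$, put

$$g_l(f)=\begin{cases}
\sum_{k\le l}\delta^kf^{(k)}, & l<\sigma,\\[2pt]
\sum_{k\le\sigma}\delta^kf^{(k)}-\delta^{\sigma+1}\sum_{\sigma<k\le K}f^{(k)}, & l=\sigma,\\[2pt]
\sum_{k\le\sigma}\delta^kf^{(k)}+\delta^{\sigma+1}f^{(l)}, & \sigma<l\le K.
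\end{cases} \tag{14}$$

Then

$$\sum_{l=\sigma}^Kg_l(f)=(\sigma+1)\sum_{k\le\sigma}\delta^kf^{(k)}. \tag{15}$$

Suppose that all $g_l$ vanish on $f\in\mathcal P$. The first line of (14) gives $f^{(k)}=0$ for $k<\sigma$. Then (15) gives $f^{(\sigma)}=0$, and the last line of (14) gives $f=0$. So (14) is a frame.

For $l<\sigma$, the equation $g_l(\beta_l)=1$ gives $\beta_l^{(l)}=\delta^{-l}$. For $l\ge\sigma$, (15) gives $(\sigma+1)\delta^\sigma\beta_l^{(\sigma)}=1$. This proves (a).

If $f\in\mathcal F$ has order $e$ and $l\ge e$, then $g_l(R_0f)=\delta^ef^{(e)}+O(\delta^{e+1})$. So (b) holds for small $\delta$.

□

**Lemma 4 (Rado)** *Let $W_s$, $s\in S$, be finitely many subspaces of a finite dimensional vector space. One can choose linearly independent vectors $g_s\in W_s$ if and only if $\dim\sum_{s\in T}W_s\ge|T|$ for every $T\subset S$.*

PROOF: This is the theorem of [14], applied to bases of the subspaces $W_s$.

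□

**Lemma 5** *The pole order of (10) is at most $s=a_1+\dots+a_h$.*

PROOF: Index the first row by $*$ and the rows of chain $i$ by $(i,0),\dots,(i,h)$. In terms of unit vectors, the columns of $[A\ \ b]$ are:

* $e_*$, for $y'$ and for $b$;
* $e_{ih}$, for the outlets;
* $e_{i,j-1}-\gamma e_{ij}$ with $\gamma\in\{1,t^{a_j}\}$, for the arcs;
* $A_y=e_*-\sum_ie_{i0}$, for $y$.

A row of the inverse of a nonsingular $m\times m$ submatrix has the form $\eta/(\eta\chi)$, where $\chi$ is one of its columns and $\eta\ne0$ annihilates the other $m-1$. It suffices to scale $\eta$ so that it is polynomial and $\operatorname{ord}(\eta\chi)\le s$.

Columns other than $A_y$ impose conditions of the forms $\eta_*=0$, $\eta_{ih}=0$ and $\eta_{i,j-1}=\gamma\eta_{ij}$. The solution space of any set of such conditions has a basis of *strings* with disjoint supports. A string is either the unit row at $*$, or a row $\zeta$ supported on consecutive positions of one chain, with last entry 1 and with $\zeta_{i,j-1}/\zeta_{ij}\in\{1,t^{a_j}\}$ inside its support.

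A nonzero product of a string with a column is an entry of the string times a unit of $\mathcal O$, with one exception. A lossy arc entering the first position $(i,j)$ of the string contributes a further factor $t^{a_j}$. The entry at $(i,j)$ has order at most $a_{j+1}+\dots+a_h$. So every nonzero product has order at most $s$, and the lemma holds whenever $\eta$ is a multiple of a string.

If $A_y$ is not among the $m-1$ annihilated columns, the solution space has dimension one, so $\eta$ is such a multiple. Otherwise the remaining $m-2$ conditions leave a space spanned by two strings $\zeta$ and $\zeta'$. If one of them annihilates $A_y$, then $\eta$ is a multiple of that one.

In the remaining case, each string is the unit row at $*$ or starts at a position $(i,0)$. Since their supports are disjoint, no column other than $A_y$ meets both. Write $\zeta A_y=\pm t^k$ and $\zeta'A_y=\pm t^{k'}$, where we may assume $k'\le k\le s$, and take

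$$\eta=\zeta\pm t^{k-k'}\zeta'.$$

No arc enters the first position of $\zeta'$, and all its nonzero entries have order at most $k'$. Its nonzero products with columns therefore have order at most $k'$. As $\chi\neq A_y$, the product $\eta\chi$ equals $\zeta\chi$ or $\pm t^{k-k'}\zeta'\chi$. In both cases its order is at most $s$.

□
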